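# Randomization Is Necessary and Sufficient for Exploration in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that randomized exploration can do something that no deterministic method can. Consider a linear MDP with $K$ basis functions, horizon $H$ and an arbitrary fixed sequence of initial states. Every deterministic agent with at most $K^2/200$ bits of memory can be forced to incur linear regret for $2^{\Omega(K^2)}$ episodes. In that much memory, even a randomized agent cannot keep upper confidence bounds that are both valid and accurate. We then give a randomized agent that learns in polynomially many episodes with $\tilde O(HK)$ bits, which is optimal up to logarithmic factors. Its main component is a *virtual reset*, which lets the agent experiment from a past state to which it cannot return.

## 1 Introduction

Osband, Van Roy and Wen (2016) proposed to explore by randomizing value functions. They also suggested making their algorithm, RLSVI, incremental by means of stochastic gradient steps. A linear optimal value function alone does not permit efficient learning (Weisz et al., 2021), but variants of RLSVI are efficient in linear MDPs (Zanette et al., 2020; Ishfaq et al., 2021). So are deterministic optimistic algorithms, which run in polynomial time and attain the minimax rate (Jin et al., 2020; He et al., 2023). These results leave open whether randomization is ever needed.

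We show that it is needed when memory is limited. Deterministic exploration takes $\Omega(K^2)$ bits, the size of a covariance matrix, and so does optimism (Theorem 1). Randomized exploration takes $\tilde\Theta(HK)$ bits, the size of the value function itself (Theorem 2 and Proposition 1).

As in the standard formulation of linear MDPs, initial states need not follow any distribution. This is the main obstacle to the upper bound. With a fixed initial distribution, an agent can discard its data and later regenerate it by rerunning old policies. Zanette and Wainwright (2022) obtain $\tilde O(H^2K^3)$ memory in this way. When initial states are arbitrary, an old policy does not reproduce its old data, and no state need ever recur.

Our agent instead stores the feature vector of one randomly chosen past decision. It writes that vector as a signed combination of later feature vectors, and applies the same combination to their outcomes. We prove that this succeeds many times over, whatever the sequence of initial states.

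To our knowledge, no earlier algorithm with $o(K^2)$ memory learns linear MDPs in polynomially many episodes from arbitrary initial states. The algorithms cited above keep covariance matrices, as do the space-saving variants of John et al. (2024). For $H=1$, randomized actions and gradient descent suffice (Foster and Rakhlin, 2020). Deterministic sketches have regret bounds that depend on the spectrum of the data (Kuzborskij et al., 2019), and Theorem 1 shows that some such restriction is unavoidable. Related memory lower bounds are known for streaming linear prediction (Dagan et al., 2019) and for deterministic prediction with experts (Woodruff et al., 2023). Ours adapts the counting argument for the equality function (Yao, 1979).

## 2 Episodic reinforcement learning with bounded memory

The state space $\mathcal S$ is finite, and there are $A\ge2$ actions. An episode has periods $h=0,\dots,H-1$, transition kernels $P_h$ and rewards $r_h\in[0,1]$. The optimal value functions are $V_h^*$ and $Q_h^*$. Features $\phi_h(s,a)\in\mathbb R^K$ have Euclidean norm at most one.

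**Definition 1.** The MDP is *linear with norm $B\ge1$* if each of the following functions of $(s,a)$ equals $\phi_h(s,a)^\top v$ for some $v$ with $\|v\|\le B$:

- the mean reward in period $h$;
- $\sum_{s'}P_h(s'|s,a)f(s')$, for any $f:\mathcal S\to[-1,1]$.

In particular $Q_h^*=\phi_h^\top\theta_h^*$ with $\|\theta_h^*\|\le BH$. The usual normalization is $B=\sqrt K$.

The initial states $s_{00},s_{10},\dots$ form an arbitrary sequence, fixed before learning begins and unknown to the agent. The regret over $L$ episodes is
$$\mathrm{Regret}(L)=\sum_{l=0}^{L-1}\mathbb E\Big[V_0^*(s_{l0})-\sum_{h=0}^{H-1}r_{lh}\Big].$$

An *agent with $b$ bits* carries only a string in $\{0,1\}^b$ from one period to the next. In each period it sees $l$, $h$, this string, and the current state with its features. It then acts, observes the reward and writes a new string. Work within a period is unrestricted. A randomized agent may toss fresh coins, but any outcomes it remembers count toward $b$.

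## 3 The problem with determinism for exploration

**Example 1.** Let $K\ge20$ and $d=\lfloor(K-2)/2\rfloor\ge K/3$. Fix a code $\mathcal C\subset\{0,1\}^d$ with pairwise distances above $d/4$ and $|\mathcal C|\ge e^{d/8}$. A greedy choice gives such a code, since by Hoeffding's inequality a ball of radius $d/4$ contains at most a fraction $e^{-d/8}$ of the cube.

In period 0 the states are pairs $(i,y)\in[d]\times\mathcal C$. There are two actions, with features
$$\phi(\text{safe})=(1,0,0,0),\qquad \phi(\text{risky})=\tfrac1{\sqrt3}\big(0,1,\mathbf e_i,y/\sqrt d\big),$$
padded with zeros. An instance is specified by $M=(M_1,\dots,M_d)\in\mathcal C^d$, an index $j\in[d]$ and a sign $\sigma$. The rewards are
$$r(\text{safe})=\tfrac12,\qquad r(\text{risky})=\tfrac38+\tfrac\sigma4\,(y_j-M_{ij}).$$
All later periods are spent in one fixed state, with zero reward and a constant unit feature vector. The reward parameter has squared norm at most $1+d$, and the constant function one has a parameter of norm $2$. So the MDP is linear with $B=\sqrt K$.

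Call the $d$ states $(i,M_i)$ *decoys*. At a decoy, the risky action pays $3/8$ for every $(j,\sigma)$. At any other state, it pays $5/8$ for at least one eighth of the pairs $(j,\sigma)$.

**Theorem 1.** *Consider an agent with $b\le K^2/200$ bits in Example 1.*

*(a) If the agent is deterministic and $L\le2^{K^2/100}$, then $\mathrm{Regret}(L)\ge L/64$ for some instance and some sequence of initial states.*

*(b) Let the agent be randomized, and let $l$ and its memory at the start of episode $l$ determine a function $U_l$ on states. Suppose that for every instance, sequence of initial states and $l$, with probability at least $31/32$, we have $U_l\ge V_0^*$ at all states. Then for every $L$ there are an instance and an i.i.d. law of initial states such that*
$$\mathbb E\sum_{l<L}\big(U_l(s_{l0})-V_0^*(s_{l0})\big)_+\ge L/32 .$$

*Proof.* (a) The episode number and the memory determine a rule mapping initial states to actions. At most $2^bL<|\mathcal C|^d$ rules arise in this way. Let $f_M$ be the rule that plays safe exactly at the decoys of $M$. These rules are distinct, so we can fix an $M$ for which $f_M$ never arises.

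In each episode, present a state where the agent's current rule differs from $f_M$. Either the agent plays risky at a decoy and receives $3/8$, or it plays safe elsewhere and receives $1/2$. Neither observation depends on $(j,\sigma)$, so the resulting sequence of states does not either.

Now draw $(j,\sigma)$ uniformly. An episode of the first kind has regret $1/8$, and one of the second kind has expected regret at least $1/64$. Some $(j,\sigma)$ therefore gives regret at least $L/64$.

(b) Draw $M$, $j$ and $\sigma$ uniformly and independently, and draw initial states uniformly from the decoys. Given $M$, the memory is independent of $(j,\sigma)$. Let $R_l=\{s:U_l(s)<5/8\}$.

If $R_l$ contains a state that is not a decoy, then $U_l\ge V_0^*$ fails with conditional probability at least $1/8$. Hence $R_l$ contains such a state with probability at most $1/4$.

A fixed set of at least $d/2$ states consists of decoys with probability at most $|\mathcal C|^{-d/2}$. There are at most $2^b$ possible sets $R_l$, and $2^be^{-d^2/16}\le1/4$. Thus $|R_l|<d/2$ with probability at least $1/2$.

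In that case $s_{l0}\notin R_l$ with probability at least $1/2$, and then $U_l(s_{l0})-V_0^*(s_{l0})\ge1/8$. Sum over $l$ and fix the worst instance. ∎

Part (b) concerns bounds that hold at all states simultaneously. It leaves room for estimates that are optimistic with high probability at each state separately, and our algorithm uses these.

## 4 Anchored randomized value functions

We now describe *anchored randomized value iteration* (ARVI). Its parameters are set in Section 5.1.

For each $h$ and $s$, fix a distribution $q_h(\cdot|s)$ on actions such that
$$\max_a|\phi_h(s,a)^\top v|\le\kappa\,\mathbb E_{a\sim q_h(\cdot|s)}|\phi_h(s,a)^\top v|\qquad\text{for all }v.\tag{1}$$
The uniform distribution gives $\kappa=A$. One can also find, in polynomial time, at most $K$ actions whose features express all the others with coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). The uniform distribution on these gives $\kappa=2K$. We take $\kappa=\min(A,2K)$.

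Time is divided into *blocks*. A block consists of $IW$ consecutive groups of $G$ episodes. One uniformly random episode of group $t$ is called *probe* $t$. The probes are divided into $I$ consecutive *windows* of $W$ probes each.

In each block the agent selects one visited state-action pair, the *anchor*. It estimates the optimal value of that pair and takes a single gradient step.

> **Algorithm 1: ARVI.** Set $\theta_0=\dots=\theta_{H-1}=0$. In each block:
>
> 1. Draw $p\in\{0,\dots,H-1\}$ and $t^\circ\in\{1,\dots,IW\}$ uniformly.
> 2. Outside probes, act greedily with respect to $\phi_h^\top\theta_h$.
> 3. In probe $t$, draw the period-$p$ action from $q_p$. Call the resulting pair $(s^t,a^t)$ and its feature vector $x_t$. If $p\ge1$, draw the period-0 action from $q_0$ with probability $1/2$. Otherwise act greedily, except where Algorithm 2 takes control after period $p$.
> 4. Take the pair of probe $t^\circ$ as the anchor, and store $x^\circ=x_{t^\circ}$.
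> 5. If $p=0$, let the label $y$ be the total reward of probe $t^\circ$. If $p\ge1$, run Algorithm 3, using each window after that of $t^\circ$ for one attempt at its pending query. If it finishes within the block, let $y$ be its output clipped to $[0,H]$.
> 6. At the end of the block, if there is a label, replace $\theta_p$ by the projection of $\theta_p+\eta\,(y-\theta_p^\top x^\circ)\,x^\circ$ onto the ball of radius $BH$.

Algorithm 3 accesses the MDP only through statistical queries (Kearns, 1998). A *query* consists of a policy $\mu$ for the periods after $p$ and a statistic $g\in\mathbb R^K$ with $\|g\|\le\Gamma$. Both depend only on the trajectory from $s_{p+1}$ onward, except that we also allow the statistic $g=r_p$. Scalars occupy the first coordinate.

The exact answer is the mean of $g$ when the system starts from the anchor and follows $\mu$. The agent cannot return to the anchor, so it answers as follows.

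> **Algorithm 2: Virtual reset.** Given a query $(\mu,g)$ and a window:
>
> 1. Draw $t'$ uniformly from the window. Set $z=x^\circ$ and $Y=0$.
> 2. For each probe $t>t'$ of the window, follow $\mu$ after period $p$ and observe the statistic $g_t$. Set
> $$\alpha_t=\beta\,x_t^\top z,\qquad z\leftarrow z-\alpha_tx_t,\qquad Y\leftarrow Y+\alpha_tg_t .$$
> 3. If $\|z\|\le2\varrho$, return $Y$. Otherwise the query stays pending.

The recursion for $z$ is a damped Kaczmarz iteration. Similar matrix products are used with identically distributed samples by Neu and Olkhovskaya (2021). Here the law of $x_t$ changes arbitrarily with $t$.

The last component plans from the anchor. It summarizes its earlier policies in one *archive* policy, $\mu^w_h(a|s)\propto\exp(\phi_h(s,a)^\top w_h)$. Below, $\phi_h$ without arguments means $\phi_h(s_h,a_h)$.

> **Algorithm 3: Randomized value iteration from an anchor.** Set $w=0$. For $k=1,\dots,J$:
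>
> 1. Set $\tilde V_H=0$. For $h=H-1,\dots,p+1$:
>    - For $j=1,\dots,m$, draw $\theta_{hj}$ uniformly from $\{\pm2BH\}^K$. Then, $n$ times, add to $\theta_{hj}$ the answer to the query
>    $$g=\phi_h\big(r_h+\tilde V_{h+1}(s_{h+1})-\phi_h^\top\theta_{hj}\big),$$
>    whose policy follows $\mu^w$ except that it uses $q_h$ in period $h$.
>    - Let $\tilde Q_h(s,a)$ be $\max_j\phi_h(s,a)^\top\theta_{hj}$ clipped to $[0,H-h]$, and let $\tilde V_h=\max_a\tilde Q_h$.
> 2. Let $\mu_k$ be greedy for $\tilde Q$. Query its return $\sum_{h>p}r_h$.
> 3. Let the *teacher* follow $\mu_k$ for the whole trajectory with probability $1/k$, and $\mu^w$ otherwise. For each $h>p$, start from $w'_h=0$ and repeatedly query, under the teacher,
> $$g=\phi_h-\textstyle\sum_a\mu^{w'}_h(a|s_h)\,\phi_h(s_h,a).$$
> Stop if the answer has norm at most $\zeta/2$, and otherwise add it to $w'_h$. When all periods are done, set $w\leftarrow w'$.
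>
> Output the largest answer from step 2 plus the answer to the query $r_p$.

Algorithm 3 gives up if it needs more than $N$ queries or if some $\|\theta_{hj}\|$ exceeds $\Gamma-H$. Its statistics are therefore always bounded by $\Gamma$.

This planner draws on several known ideas: random priors (Osband et al., 2018), the maximum of an ensemble (Ishfaq et al., 2021), policy covers (Agarwal et al., 2020) and feature matching (Abbeel and Ng, 2004; Ziebart et al., 2008).

## 5 Provably efficient learning from arbitrary initial states

**Theorem 2.** *Let $\epsilon\in(0,1)$ and $\chi=2KHB\log(2A)/\epsilon$. ARVI uses $O(HK\log^2\chi)$ bits. For every linear MDP with norm $B$, every sequence of initial states and every $L$,*
$$\mathrm{Regret}(L)\le\epsilon L+\mathrm{poly}(\chi).$$

Neither bound depends on the number of states. Appendix B shows that $\Omega(HK)$ bits are necessary. If we take $q_h$ uniform on all actions, each period needs only $\tilde O(AK)$ arithmetic operations, and the theorem holds with $A$ in place of $\log(2A)$.

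### 5.1 Preliminaries

We may assume that $B$ is an integer. For Algorithm 1, set
$$C=2BH,\qquad \xi=\frac{\epsilon}{40H\kappa^2},\qquad \eta=\delta=\frac{\xi^2}{C^2},\qquad G=\lceil2H/\epsilon\rceil .$$

For Algorithm 3, set $u=\xi/4$, $D=4BH\sqrt K$ and $\Gamma=2D$. Let $m$ be the least positive integer such that
$$J=HmK\lceil5\log(2HmD/u)\rceil\quad\text{satisfies}\quad JH^2(29/32)^m\le u\delta/2 .$$
Then $m=O(\log\chi)$. Set
$$\gamma=\frac{u}{6HmJ\kappa},\qquad n=\Big\lceil\frac{D^2}{\gamma^2}\Big\rceil,\qquad \zeta=\frac{\gamma}{JHBD},\qquad \tau=\min\Big(\frac\gamma n,\frac\zeta8\Big),$$
$$N=\big\lceil1+J\big(1+Hmn+H+16H\zeta^{-2}\log A\big)+4\log(8/\delta)\big\rceil .$$

For Algorithm 2, set
$$I=\Big\lceil\frac{8K(2N+1)}\delta\Big\rceil,\quad \varrho=\frac{\tau}{12\Gamma B},\quad \beta=\frac{\tau^2}{32K\Gamma^2\log(16KI/\delta)},\quad W=\Big\lceil\frac{8K}{\delta\beta\varrho^2}\Big\rceil .$$

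All these quantities and their reciprocals are at most $\mathrm{poly}(\chi)$. Appendix A shows that $O(\log\chi)$ bits per stored number keep rounding errors within three allowances:

- $\varrho$ in the residual $z$;
- $\tau/2$ in the answer $Y$;
- $\eta^2C^2$ in $\|\theta_p-\theta_p^*\|^2$ at each update.

We use the following standard property of low-rank transitions, known as coverability (Xie et al., 2023).

**Lemma 1.** *Let $p\ge1$, and let $\nu_1,\nu_2,\dots$ be finitely many laws of $s_p$, arising from any initial states and policies. Then $\sum_s\max_t\nu_t(s)\le K$.*

*Proof.* Applying Definition 1 to indicator functions shows that the vectors $P_{p-1}(\cdot|s,a)$ span a space of dimension at most $K$. The $\nu_t$ lie in this space. Among them, choose a basis of their span with maximal volume. By Cramer's rule, every $\nu_t$ has coefficients in $[-1,1]$ in this basis. So every $\nu_t$ is bounded pointwise by the same sum of at most $K$ probability vectors. ∎

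### 5.2 Virtual resets

Fix the history before a block and a period $p\ge1$. Through period $p$, behavior in a probe depends only on $\theta$ and fresh coins, and $\theta$ is constant during the block. Hence the pairs $(s^t,a^t)$ are independent, with laws
$$\pi_t(s,a)=\nu_t(s)\,q_p(a|s).$$

For a probe $t$ whose window ends with probe $t_{\rm end}$, define
$$\Pi_t=(\mathrm{Id}-\beta x_{t_{\rm end}}x_{t_{\rm end}}^\top)\cdots(\mathrm{Id}-\beta x_{t+1}x_{t+1}^\top),$$
with $\Pi_{t_{\rm end}}=\mathrm{Id}$. The exact final residual in Algorithm 2 is $\Pi_{t'}x^\circ$, whatever the query. Call a window *successful* if $\|\Pi_{t'}x^\circ\|\le\varrho$, regarding $t'$ as drawn in every window. Even after rounding, a successful window answers any pending query.

**Lemma 2.** *With probability at least $1-3\delta/8$, at least $N$ windows after that of the anchor are successful.*

*Proof.* Within a window, $\Pi_{t-1}=\Pi_t(\mathrm{Id}-\beta x_tx_t^\top)$. Since $\beta\le1$ and $\|x_t\|\le1$,
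$$\|\Pi_t(\mathrm{Id}-\beta x_tx_t^\top)\|_F^2\le\|\Pi_t\|_F^2-\beta\|\Pi_tx_t\|^2 .$$
Summing backward from $\|\mathrm{Id}\|_F^2=K$ gives $\sum_t\|\Pi_tx_t\|^2\le K/\beta$ in each window.

Define $c_t(s,a)=\mathbb P(\|\Pi_t\phi_p(s,a)\|\le\varrho)$. The pair $(s^t,a^t)$ is independent of $\Pi_t$. Therefore, summing over the whole block,
$$\sum_t\sum_{s,a}\pi_t(s,a)\big(1-c_t(s,a)\big)=\sum_t\mathbb P(\|\Pi_tx_t\|>\varrho)\le\frac{IK}{\beta\varrho^2}.\tag{2}$$

Let $\bar c_i(s,a)\in[0,1]$ be the average of $c_t(s,a)$ over window $i$. Call window $i$ *late for* $(s,a)$ if $\sum_{i'>i}\bar c_{i'}(s,a)<2N$. For a fixed pair, the late windows form a final segment, and their values $\bar c_i$ sum to less than $2N+1$. Hence
$$\sum_{t\text{ in late windows}}c_t(s,a)\le W(2N+1).\tag{3}$$

The index and pair of the anchor equal $(t,s,a)$ with probability $\pi_t(s,a)/(IW)$. Write $\pi_t=\pi_t(1-c_t)+\pi_tc_t$, and apply (2) to the first part and (3) to the second. The probability that the anchor lies in a window that is late for it is then at most
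$$\frac{K}{W\beta\varrho^2}+\frac{2N+1}{I}\sum_{s,a}\max_t\pi_t(s,a)\le\frac{K}{W\beta\varrho^2}+\frac{K(2N+1)}{I}\le\frac\delta4 .$$
The first inequality is Lemma 1.

Now condition on the anchor's index and pair $(s,a)$. The later windows are successful independently, with probabilities $\bar c_i(s,a)$. If the anchor's window is not late, these probabilities sum to at least $2N$. By Chernoff's bound, fewer than $N$ successes then occur with probability at most $e^{-N/4}\le\delta/8$. ∎

The pair $(s,a)$ never has to be seen again, because (2) guarantees that the features of other pairs stand in for it.

**Lemma 3.** *With probability at least $1-\delta/8$, every answer returned in the block is within $\tau$ of the exact answer.*

*Proof.* Fix a window and its query. Let $\bar g(s,a)$ be the mean of $g$ starting from $(s,a)$ in period $p$, and let $\bar g^\circ$ be its value at the anchor.

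By Definition 1, for each unit vector $c$ we have $c^\top\bar g=\phi_p^\top v$ for some $v$ with $\|v\|\le\Gamma B$. The exact residual is $z=x^\circ-\sum_t\alpha_tx_t$, and $\|z\|\le3\varrho$ whenever an answer is returned. In that case
$$\Big\|\bar g^\circ-\sum_t\alpha_t\bar g(s^t,a^t)\Big\|\le3\Gamma B\varrho=\tau/4 .$$

Step $t$ lowers $\|z\|^2$ by at least $\alpha_t^2/\beta$, so $\sum_t\alpha_t^2\le\beta$. Condition on the history before the window, on $t'$ and on the pairs in the window. The weights are then fixed, and the $g_t$ are independent with means $\bar g(s^t,a^t)$. Hoeffding's inequality in each coordinate gives
$$\mathbb P\Big(\Big\|\sum_t\alpha_t\big(g_t-\bar g(s^t,a^t)\big)\Big\|>\frac\tau4\Big)\le2K\exp\Big(-\frac{\tau^2}{32K\Gamma^2\beta}\Big)=\frac{\delta}{8I}.$$
Take a union bound over windows and add the rounding allowance $\tau/2$. ∎

### 5.3 Planning from an anchor

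**Lemma 4.** *Fix an anchor. Suppose that every query is answered within $\tau$, by a procedure that does not see the future coins of Algorithm 3. Then the algorithm does not give up. With probability at least $1-\delta/2$, its output is within $\xi$ of the value of $Q_p^*$ at the anchor.*

*Proof.* All trajectories in this proof start from the anchor. Write $\mathcal J(\mu)=\mathbb E^\mu\sum_{h>p}r_h$, and let $\nu_h^\mu$ be the law of $s_h$ under $\mu$.

*Step 1: the archive reproduces earlier state distributions.* Consider the teacher's log loss $F(w'_h)=-\mathbb E\log\mu_h^{w'}(a_h|s_h)$. It is nonnegative, equals $\log A$ at zero, and has Hessian at most $\mathrm{Id}$.

The exact answer in step 3 is $-\nabla F$. So adding an answer $Y$ with $\|Y\|>\zeta/2$ lowers $F$ by at least
$$\tfrac12\|Y\|^2-\tau\|Y\|\ge\zeta^2/16 .$$
The loop therefore stops within $1+16\zeta^{-2}\log A$ queries, and then $\|\nabla F\|\le\zeta$.

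Let $\nu_h$ and $\nu'_h$ be the state laws of the teacher and of $\mu^{w'}$. They agree at $h=p+1$. Starting from $\nu_h$, the two policies produce mean features within $\zeta$ of each other. By Definition 1, they then produce next-state laws within $B\zeta$ in $\ell_1$. A Markov kernel does not increase $\ell_1$ distance, so
$$\|\nu'_{h+1}-\nu_{h+1}\|_1\le\|\nu'_h-\nu_h\|_1+B\zeta .$$
By induction on $k$, the archive after round $k$ satisfies
$$\Big\|\nu_h^{\mu^w}-\frac1k\sum_{i\le k}\nu_h^{\mu_i}\Big\|_1\le kHB\zeta\le\frac\gamma D .\tag{4}$$

*Step 2: regression errors.* Fix a round and a period $h$. By Definition 1,
$$\mathbb E[r_h+\tilde V_{h+1}(s_{h+1})\mid s_h,a_h]=\phi_h^\top v_h\in[0,H-h],\qquad\|v_h\|\le BH .$$
Let $\Sigma=\mathbb E[\phi_h\phi_h^\top]\preceq\mathrm{Id}$ under the query policy. The exact answer in step 1 is $\Sigma(v_h-\theta_{hj})$. If $\theta^0$ is the initial draw, the final error $e_{hj}=\theta_{hj}-v_h$ satisfies
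$$\big\|e_{hj}-(\mathrm{Id}-\Sigma)^n(\theta^0-v_h)\big\|\le n\tau\le\gamma .\tag{5}$$

The same calculation bounds every intermediate error by $3BH\sqrt K+\gamma\le D$. Thus $\|\theta_{hj}\|\le D+BH\le\Gamma-H$ throughout. With the query count from Step 1, this shows that the algorithm does not give up.

Since $x(1-x)^{2n}\le1/n$ on $[0,1]$, (5) also gives
$$\|e_{hj}\|_\Sigma\le D/\sqrt n+\gamma\le2\gamma .\tag{6}$$

For any policy $\mu$, telescoping gives
$$\mathbb E\tilde V_{p+1}(s_{p+1})-\mathcal J(\mu)=\sum_{h>p}\mathbb E^\mu\big[\tilde V_h(s_h)-\phi_h^\top v_h\big].\tag{7}$$

*Step 3: optimism.* Fix $(s,a)$ and put $c=(\mathrm{Id}-\Sigma)^n\phi_h(s,a)$. Both $c$ and $v_h$ are determined before the $m$ initial draws.

The variable $X=c^\top\theta^0$ is symmetric, with $\mathbb EX^2=4B^2H^2\|c\|^2$ and $\mathbb EX^4\le3(\mathbb EX^2)^2$. By the Paley–Zygmund inequality, $X\ge BH\|c\|\ge c^\top v_h$ with probability at least $3/32$. By (5) and the independence of the draws,
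$$\mathbb P\big(\tilde Q_h(s,a)<\phi_h(s,a)^\top v_h-\gamma\big)\le(29/32)^m .$$

Apply (7) to an optimal policy $\mu^*$, whose state-action laws do not depend on the draws. This gives
$$\mathcal J(\mu^*)-\mathbb E\tilde V_{p+1}(s_{p+1})\le H\gamma+X_k,$$
where $X_k\ge0$ and $\mathbb EX_k\le H^2(29/32)^m$. By Markov's inequality and the choice of $m$, with probability at least $1-\delta/2$ we have $X_k\le u$ in all $J$ rounds.

*Step 4: some round is accurate.* Let $u_k$ be the quantity (7) for $\mu_k$ in round $k$. We show that some $u_k\le u$, using the determinant argument of linear bandits (Dani et al., 2008).

Stack the errors of round $k$ into $e^k\in\mathbb R^{HmK}$, padding with zeros. Stack the vectors $\mathbb E^{\mu_k}[\phi_h\,\mathrm{sign}(\phi_h^\top e^k_{hj})]$ into $\psi_k$ in the same way. Then $\|\psi_k\|^2\le Hm$ and $\|e^k\|^2\le HmD^2$. Clipping can only move an estimate toward $\phi_h^\top v_h$, so
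$$u_k\le\sum_{h,j}\mathbb E^{\mu_k}|\phi_h^\top e^k_{hj}|=\psi_k^\top e^k .$$

On the other hand, (4), (1) and (6) give
$$\sum_{i<k}|\psi_i^\top e^k|\le\sum_{h,j}\sum_{i<k}\mathbb E^{\mu_i}\max_a|\phi_h(s_h,a)^\top e^k_{hj}|\le HmJ(2\kappa\gamma+\gamma)\le\frac u2 .$$

Put $\lambda=u^2/(4HmD^2)$ and $\Lambda_k=\lambda\,\mathrm{Id}+\sum_{i<k}\psi_i\psi_i^\top$. Then $\|e^k\|_{\Lambda_k}^2\le u^2/2$. If $u_k>u$, Cauchy–Schwarz gives $\psi_k^\top\Lambda_k^{-1}\psi_k\ge2$, and so $\det\Lambda_{k+1}\ge3\det\Lambda_k$.

Suppose that this happens in every round, and let $x=J/(HmK)$. Bounding the determinant by the trace yields
$$3^x\le1+xHm/\lambda\le2^x(2HmD/u)^2 .$$
This contradicts $x\ge5\log(2HmD/u)$.

On the event of Step 3, some round therefore has $\mathcal J(\mu_k)\ge\mathcal J(\mu^*)-2u-H\gamma$. No round exceeds $\mathcal J(\mu^*)$. The output has error at most $2u+H\gamma+2\tau\le\xi$. ∎

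To apply Lemma 4 within ARVI, consider a modified run. From the first inaccurate or missing answer onward, it supplies exact answers instead. The modified run satisfies the hypothesis of Lemma 4. By Lemmas 2 and 3, it agrees with the real run with probability at least $1-\delta/2$. Hence, for every $p\ge1$,
$$\mathbb P\big(\text{there is a label and }|y-\theta_p^{*\top}x^\circ|\le\xi\big)\ge1-\delta .\tag{8}$$

### 5.4 Proof of Theorem 2

Fix the history before a block, and let $\mu$ be the greedy policy for $\theta$. Put $e_h(s,a)=\phi_h(s,a)^\top(\theta_h-\theta_h^*)$, so that $|e_h|\le C$. Let $\mathcal E_h$ be the mean of $e_h^2$ at the anchor, given $p=h$.

*Errors at anchors control regret.* By (1), the loss $\Delta_h(s)=V_h^*(s)-Q_h^*(s,\mu_h(s))$ satisfies
$$\Delta_h(s)^2\le4\max_ae_h(s,a)^2\le4\kappa^2\,\mathbb E_{a\sim q_h}e_h(s,a)^2 .$$

Start from the initial state of a uniformly random episode of the block. Take the first action either from $\mu$ or from $q_0$, and follow $\mu$ afterward. In both cases, for $h\ge1$, the law of $s_h$ is at most twice the law of the anchor state given $p=h$. So in both cases
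$$\mathbb E\Delta_0^2\le4\kappa^2\mathcal E_0,\qquad\mathbb E\Delta_h^2\le8\kappa^2\mathcal E_h\quad(h\ge1).\tag{9}$$

*Errors at anchors are small on average.* At the anchor, write $e=e_p$ and $f=y-Q_p^*$. Including rounding, an update changes $\|\theta_p-\theta_p^*\|^2$ by at most
$$-2\eta e(e-f)+2\eta^2C^2\le\eta\,(-e^2+f^2+2\xi^2).\tag{10}$$
Without a label the change is zero, which is at most $\eta(-e^2+C^2)$. By (8), the expected change given $p=h\ge1$ is at most $\eta(-\mathcal E_h+4\xi^2)$.

For $p=0$, the left side of (10) is affine in $f$. We may therefore replace $f$ by its mean given the anchor,
$$\bar f=-\mathbb E\Big[\sum_{h\ge1}\Delta_h(s_h)\,\Big|\,s_0,a_0\Big].$$
By (9), $\mathbb E\bar f^2\le8H\kappa^2\sum_{h\ge1}\mathcal E_h$.

Now consider $Z\ge Z_0=\lceil B^2H^3/(\eta\xi^2)\rceil$ blocks, and let $\langle\cdot\rangle$ denote the expected average over them. Each period is selected with probability $1/H$, and initially $\|\theta_h-\theta_h^*\|^2\le B^2H^2$. Telescoping gives
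$$\langle\mathcal E_h\rangle\le5\xi^2\quad(h\ge1),\qquad\langle\mathcal E_0\rangle\le40H^2\kappa^2\xi^2+3\xi^2\le43H^2\kappa^2\xi^2 .$$

The regret of $\mu$ in an episode is $\mathbb E\sum_h\Delta_h(s_h)$. By (9) and Jensen's inequality, its average over these blocks is at most
$$2\sqrt{43}\,H\kappa^2\xi+\sqrt{40}\,H\kappa\xi\le20H\kappa^2\xi=\epsilon/2 .$$
Probes add at most $H/G\le\epsilon/2$ per episode.

Regret is nondecreasing in $L$, so we may extend the sequence of initial states to fill $Z=\max(Z_0,\lceil L/(GIW)\rceil)$ blocks. This gives
$$\mathrm{Regret}(L)\le\epsilon L+Z_0GIW=\epsilon L+\mathrm{poly}(\chi).$$

*Memory.* For each period the agent stores $\theta_h$, $w_h$, $w'_h$ and the $m$ vectors $\theta_{hj}$ of the current round. It also stores $O(1)$ further vectors and counters. This is $O(HK\log\chi)$ numbers of $O(\log\chi)$ bits each. ∎

## 6 Closing remarks

When the horizon is short relative to the number of basis functions, there is a wide range of memory sizes at which a randomized agent learns in polynomial time and every deterministic agent needs exponential time. Theorem 1 does not say where the randomness must enter. ARVI randomizes its value functions, its actions and the times at which it collects data.

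The separation is between polynomial and exponential learning times, and the polynomial is large. With our parameters the additive term in Theorem 2 scales as $\epsilon^{-23}$, which gives regret of order $L^{23/24}$ up to logarithms. We do not know whether $\sqrt L$ regret is possible in this memory with arbitrary initial states.

Lemma 2 allows the initial states of a block to depend on everything before that block, but not on behavior within it. Fully adaptive initial states, and learning from a single trajectory, are not covered.

# Appendices

## A Finite precision

Round each stored vector or scalar toward zero to a dyadic grid, with Euclidean error at most $\varsigma$. The effects on the three algorithms are as follows.

- **Algorithm 1.** Rounding $x^\circ$, $y$ and $\theta_p$ moves the update by $O(C\varsigma)$ and keeps it in the ball. The squared distance to $\theta_p^*$ changes by $O(C^2\varsigma)$.
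- **Algorithm 2.** Compare the exact and rounded recursions on the same probes and query. Each matrix $\mathrm{Id}-\beta x_tx_t^\top$ has norm at most one, so the residuals and weights differ by $O(W\varsigma)$. Evaluating $g_t$ requires carrying one feature vector and one reward or running sum, which changes $g_t$ by $O(\Gamma\varsigma)$. Hence $Y$ changes by $O(W^2\Gamma\varsigma)$.
- **Algorithm 3.** Its vectors start at integer points and change only by adding answers, which lie on the grid. No further error arises.

So some $\varsigma=1/\mathrm{poly}(\chi)$ meets the three allowances of Section 5.1. All stored numbers have magnitude at most $\mathrm{poly}(\chi)$, and all counters restart with each block. Thus $O(\log\chi)$ bits per number suffice, for every $L$.

## B Linear memory is necessary

**Proposition 1.** *Let $K$ be even. For every randomized agent with $b\le HK/4$ bits and every $L$, some linear MDP with $B=\sqrt K$ and some sequence of initial states give $\mathrm{Regret}(L)\ge HL/10$.*

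*Proof.* Take $K/2$ states, two actions and one-hot features. Let all states, including initial ones, be independent and uniform. The reward in period $h$ is $\mathbf 1\{a=X_{hs}\}$, where the $X_{hs}$ are independent fair bits.

Let $\omega$ be the memory at the start of an episode. The action in period $h$ is a randomized function of $\omega$, the rows $X_{<h}$ and the independent state $s_h$. By independence of the bits and the chain rule for mutual information $\mathcal I$,
$$\sum_{h,s}\mathcal I(X_{hs};\omega,X_{<h})\le\sum_h\mathcal I(X_h;\omega\mid X_{<h})\le b .$$
The $HK/2$ bits therefore have average conditional entropy at least $1/2$. By Fano's inequality and concavity of the binary entropy, the average probability of a wrong action exceeds $1/10$. Sum over episodes, and then fix $X$ and the initial states. ∎
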